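# Random Local Search in Coordination Games on Graphs: Exponential Lower Bounds and PSPACE-Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

In a coordination game on a directed graph, each player picks a colour and is paid for the neighbours that pick the same one. Simon and Wojtczak identified classes of graphs on which a suitable order of moves reaches a Nash equilibrium in polynomially many steps. They noted that a random order also succeeds almost surely, but gave no bound on its running time.

We show that on one of their classes, the unweighted partition-cycles, players moving in uniformly random order can carry out any polynomial-space computation. Three colours and a constant number of cross-edges, all entering one node, suffice. It is therefore PSPACE-complete to predict which equilibrium is reached from a given colouring. This holds even though every colouring has an improvement path shorter than the number $n$ of players.

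The worst-case expected running time is $2^{\Theta(n)}$ already with 25 cross-edges into one node, no bonuses and three colours available to everyone. It is also exponential on unweighted closed chains of three cycles. Finally, we consider weighted games with at most two bonus nodes on each cycle. Among strongly connected graphs, only the simple cycles have the property that, on all their subdivisions, short improvement paths guarantee fast convergence of random best responses.

## 1 Introduction

A game is *weakly acyclic* if, from every joint strategy, some sequence of profitable unilateral deviations ends in a Nash equilibrium [12]. The notion matters because players do not have to find this sequence. If they move in random order, they eventually follow one by chance.

Simon and Wojtczak [11] studied this property for coordination games on directed graphs. For simple cycles, chains of cycles and partition-cycles, under suitable restrictions on weights and bonuses, they constructed improvement paths of polynomial length. Each construction uses a scheduler that tells the players when to move. For a random order they deduced almost sure convergence, and remarked that their argument gives no polynomial bound.

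This leaves two questions about players who have no scheduler. Do they reach an equilibrium quickly? If not, can an observer at least work out efficiently which equilibrium they will reach? We answer the first question negatively, and the second negatively unless P = PSPACE. Both answers hold in games where every player but one merely copies its predecessor on a cycle.

**Related work.** Apt, Simon and Wojtczak [3] refine the bounds of [11] for scheduled paths. Arditti et al. [4] study almost sure convergence of random dynamics with two colours. The closest precedent for our running-time bounds is in two-sided matching, where Ackermann et al. [1] showed that random dynamics can take exponential time although short paths exist.

PSPACE-hardness is known for the outcome of local search with exponentially large weights [10], for sink equilibria of graphical games [7], and for synchronous majority dynamics on directed graphs [5]. In monotone Boolean networks, a particular fixed point can be exponentially far away while another is close [8]. Our games have no weights, no synchronisation and no recurrent states other than equilibria, and only one node has more than one neighbour.

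We borrow two ideas. The waiting nodes of Sections 4 and 5 are C-elements in the sense of Muller and Bartky [9]. The idea that one unit with access to its own past can play many roles in turn comes from neuronal recurrence equations [6] and delay-based computing [2]. Those models are supplied with a clock. Here the players have to build one and keep it running for exponentially long.

| Graph class | Shortest improvement path | Random order, worst case |
|---|---|---|
| weighted simple cycles, two bonus nodes | $O(n)$ [11] | $O(n^3)$ for best responses [Thm. 2] |
| certain weighted games on subdivisions of any other strongly connected graph | $<n$ | $2^{\Omega(n)}$ [Thm. 3] |
| unweighted closed chains of three cycles | $O(n)$ [11] | $2^{\Omega(n)}$ [Thm. 4] |
| tapped games on unweighted partition-cycles | $<n$ | $2^{\Theta(n)}$ [Prop. 5, Thm. 6]; outcome PSPACE-complete [Thm. 8] |

*Table 1: Path lengths and expected numbers of random steps, where $n$ is the total number of players. Tapped games are defined in Section 6.*

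**Our contributions.** The main result is a simulation theorem (Theorem 7). It says that a cycle with constantly many cross-edges into one node, updated in uniformly random order, can run a space-bounded machine reliably for exponentially many steps. All players then agree on one colour if the machine accepts, and on another if it rejects. Consequently, predicting the equilibrium is PSPACE-complete, and even a very rough estimate of the convergence time is PSPACE-hard (Theorem 8).

The remaining results, summarised in Table 1, show how little structure is needed to make random search slow. All lower bounds concern uniform selection of players and worst-case initial colourings.

**Potential applications.** Rings and chains of rings are proposed in [11] as models of network protocols. Our results show that on such networks a short improvement path need not give any practical guarantee for a decentralised protocol. They also limit the use of random myopic play for selecting among equilibria.

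**Structure of the paper.** Sections 2 and 3 give the definitions and a lemma on the speed at which colours travel. Section 4 treats simple cycles and Section 5 closed chains. Section 6 contains the main results.

## 2 Preliminaries

Consider a finite strategic game with $n$ players. A *profitable deviation* is a change of one player's strategy that strictly raises that player's payoff. A *Nash equilibrium* is a joint strategy with no profitable deviation. It is *strong* if no group of players can change strategies so that all its members strictly gain. An *improvement path* is a maximal sequence of profitable deviations, which we also call *moves*.

In each *step* of *random search*, a player is selected uniformly and independently. If the player has a profitable deviation, it makes one. We consider two variants:

- In the *best-response variant*, it chooses uniformly among its best responses.
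- In the *better-response variant*, it chooses uniformly among its profitable deviations. This variant is fair in the sense of [11].

Deleting the idle steps gives the *random improvement path*. All results except Theorem 2 are proved for both variants.

## 3 Coordination games on directed graphs

The players are the nodes of a directed graph with edge weights $w$. Node $j$ is a *neighbour* of $i$ if $j\to i$ is an edge. Player $i$ chooses a colour $s_i$ from a set $C(i)$ and receives

$$p_i(s)=\beta(i,s_i)+\sum_{j\to i,\ s_j=s_i}w_{j\to i},$$

where the *bonus* $\beta(i,s_i)$ is a non-negative integer. Unless stated otherwise, weights are 1 and bonuses are 0. A *bonus node* is a node with a nonzero bonus.

A *follower* is a node that, whenever selected, ends the step with the colour of a designated neighbour, its *leader*. In our constructions, passing repeatedly from a follower to its leader ends at a node that is not designated a follower. We call that node the follower's *source*, and the number of edges traversed its *depth*.

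Fix an integer $L$ and let step $m$ take place at *time* $m/(nL)$. Write $h_v(t)$ for the colour of $v$ at time $t$. We specify initial colourings by a *history*: we prescribe $h_v(t)$ for each source $v$ and all $t\le0$, and give a follower of depth $j$ the initial colour $h_v(-j/L)$.

A run is *$\varepsilon$-punctual until time $\tau$* if the following hold on $[0,\tau]$.

- **(P1)** A follower with source $v$ and depth $j$ has colour $h_v(\vartheta(t))$ at time $t$, where $\vartheta$ is a non-decreasing function with $|\vartheta(t)-(t-j/L)|\le\varepsilon/2$.
- **(P2)** In every time interval of length $\varepsilon$, every player is selected in some step that it ends on a best response.

By (P2), if a colour is a player's unique best response throughout $[t-\varepsilon,t]$, then the player has that colour at time $t$.

**Lemma 1.** *Suppose there are at most three colours, $0<\varepsilon\le1$, $8/\varepsilon\le L\le n$ and $\tau\ge1$. Then the run is $\varepsilon$-punctual until time $\tau$ except with probability at most*

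$$5n^5\tau\exp\!\big(-\varepsilon^2L^2/(80n)\big).$$

*Proof.* Fix a follower of depth $j$ and a step $m$. Trace its colour backwards by inspecting steps $m,m-1,\dots$ and passing to the leader whenever the current node was the selected one. Stop at the source or when no steps remain.

Let $Y_q$ be the number of passes in the first $q$ inspected steps. Continuing with independent trials after the trace stops, we may take $Y_q$ to be binomial with parameters $q$ and $1/n$. If the trace stops after $q$ steps, the traced colour is $h_v(\vartheta)$, where

$$\vartheta=\frac{m-q}{nL}-\frac{j-Y_q}{L}=\frac m{nL}-\frac jL+\frac{Y_q-q/n}{L}.$$

Traces started from the same node at different steps cannot cross without merging. Hence $\vartheta$ is non-decreasing in $m$.

For $q\le2n^2$, Bernstein's inequality gives

$$\Pr\big[\,|Y_q-q/n|>\varepsilon L/4\,\big]\le2\exp\!\big(-\varepsilon^2L^2/(80n)\big).$$

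If none of these events occurs, then $Y_{2n^2}\ge n$, so the trace stops within $2n^2$ steps. Rounding a real time to a step costs at most $1/(nL)\le\varepsilon/4$, and (P1) follows. The union bound is over at most $n\cdot\tau nL\cdot2n^2\le2n^5\tau$ choices of the follower, $m$ and $q$.

For (P2), note that a player has at most two profitable deviations. So in each step, whatever the past, a given player is selected and ends on a best response with probability at least $1/(2n)$. This fails in $\lceil\varepsilon nL/2\rceil$ consecutive steps with probability at most $e^{-\varepsilon L/4}$. Summing over at most $n^3\tau$ choices of the player and the first step proves the lemma. ∎

In particular, for fixed $\varepsilon$ and $n=\Theta(L)$, the run is punctual until time $2^{\Omega(n)}$ with probability $1-2^{-\Omega(n)}$.

We call an infinite family of games with initial colourings *exponentially slow* if, with probability $1-2^{-\Omega(n)}$, the random improvement path has length $2^{\Omega(n)}$.

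## 4 Simple cycles

On simple cycles, no scheduler is needed.

**Theorem 2.** *On a weighted simple cycle with at most two bonus nodes, the best-response variant reaches a Nash equilibrium from every colouring in at most $n^3/4+3n^2$ expected steps.*

*Proof.* Put a token on every node. When a node is selected, its token, if it has one, passes to its successor and merges with any token there. Every player that is not playing a best response then holds a token.

Suppose there are $m\ge2$ tokens, with cyclic gaps $g_1,\dots,g_m$. Moving the token between gaps $g_{i-1}$ and $g_i$ changes $\sum_j g_j^2$ by $2(g_{i-1}-g_i)+2$. The expected change in a step is therefore $2m/n\ge4/n$. The sum never exceeds $n^2$, so a single token remains after at most $n^3/4$ expected steps.

From then on, moves are made by consecutive nodes until an equilibrium is reached. Choose two nodes that include all bonus nodes, and let $m_1,m_2,\dots$ be their alternating moves. Every other move copies the predecessor.

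If $m_j$ copies the predecessor and $j\ge2$, then it takes the colour chosen in $m_{j-1}$. The player who made $m_{j-1}$ can only receive its own colour back, so there is no move $m_{j+1}$. If $m_2$ does not copy, it selects a colour of maximum bonus, and then $m_4$, if it exists, must copy. In either case there is no $m_5$. So fewer than $3n$ moves remain, each taking $n$ expected steps. ∎

No other strongly connected graph has this property on all its subdivisions, even for games with short improvement paths.

**Theorem 3.** *Let $H$ be a strongly connected graph with at least two nodes that is not a simple cycle. There is an exponentially slow family of weighted three-colour games on subdivisions of $H$ in which every simple cycle has at most two bonus nodes and every colouring has an improvement path shorter than $n$.*

*Proof.* Some node $x$ of $H$ has at least two incoming edges. Give all nodes of $H$ the colours $\{a,b\}$. Give weight $|V(H)|$ to the edges of a spanning out-tree rooted at $x$, so that the other nodes of $H$ are followers with source $x$. Subdivide the edges entering $x$ as follows.

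- The first gets followers with colours $\{a,b\}$ up to depth $L$, then a node $y$, then a node $z$.
- The second gets such followers up to depth $2L$, then a node $y'$.
- Every other edge gets one node whose only colour is $c$.

The nodes $y,y'$ have colours $\{b,c\}$ and bonus 1 for $c$. The node $z$ has colours $\{a,c\}$ and bonus 1 for $a$. The edges entering these three nodes have weight 2. A simple cycle enters $x$ at most once, so it contains at most two bonus nodes.

The short loop reports $a$ to $x$ as $c$, and reports $b$ as $a$. The long loop reports $a$ as $c$, and $b$ as $b$. Thus $x$ can move exactly when the short loop reports its current colour and the long loop reports the other one. Keeping $x$ fixed and updating the other nodes outwards from $x$ therefore reaches an equilibrium in fewer than $n$ moves.

Take the history in which $x$ changes from $a$ to $b$ at time $t_{-1}=-1$ and back at $t_0=0$. Start $y,z,y'$ on best responses, and let $\varepsilon=1/100$. In a punctual run, changes of $x$ that are more than $1/2$ apart come back through each loop once and in order. By induction, $x$ moves at times $t_k$ satisfying

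$$|t_{k+1}-\max(t_k+1,\ t_{k-1}+2)|\le4\varepsilon,\qquad 1-4\varepsilon\le t_{k+1}-t_k\le1+8\varepsilon.$$

Indeed, the maximum is the time, up to $3\varepsilon$, at which both reports that $x$ is waiting for have arrived. The next report cannot arrive before $t_k+2-\varepsilon$, so $x$ moves within a further $\varepsilon$. The second pair of inequalities follows from the first and the previous gap.

So $x$ keeps moving while the run is punctual, and Lemma 1 applies. ∎

## 5 Sequence of simple cycles

A *closed chain of cycles* is a cyclic sequence of simple cycles in which consecutive cycles share one node. Here neither weights nor bonuses are needed.

**Theorem 4.** *There is an exponentially slow family of games without bonuses on unweighted closed chains of three cycles, with three colours in total and two per player.*

*Proof.* Take nodes $u_1,u_2,u_3$ with colours $\{a,b\}$, $\{a,c\}$ and $\{b,c\}$. For all $i\ne j$, add a path from $u_i$ to $u_j$ with $L$ inner nodes, each having the colour set of $u_i$. The result is a closed chain of three cycles with $6L+3$ nodes.

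Let $s^k=(a,c,b)$ for even $k$ and $s^k=(b,a,c)$ for odd $k$. If $u_i$ has colour $s^k_i$, it can move exactly when both incoming paths show the $s^k$-colours of their sources. For example, $u_1$ leaves $a$ exactly when the path from $u_3$ shows $b$ and the path from $u_2$ shows $c$.

Take the history $s^1$ before time 0 and $s^0$ at time 0, and let $\varepsilon=1/100$. Let $t_i^k$ be the time of the $k$-th move of $u_i$, with $t^0_i=0$. We claim that, in a punctual run, the three times $t_i^k$ are within $8\varepsilon$ of each other and the two largest are within $4\varepsilon$.

Assume this up to $k$, and put $M=\max_i t_i^k$. By (P1), each change reaches the ends of the outgoing paths once, after a delay within $\varepsilon$ of 1. No $(k+1)$-st change can arrive before time $M+2-10\varepsilon$. So (P2) gives

$$\big|t_i^{k+1}-\max_{j\ne i}t_j^k-1\big|\le2\varepsilon .$$

For two values of $i$ this maximum equals $M$, and for the third it is at least $M-4\varepsilon$. The claim follows for $k+1$, and Lemma 1 completes the proof. ∎

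## 6 Simple cycles with cross-edges

A *partition-cycle* is a simple cycle split into two paths $V_T$ and $V_B$, together with cross-edges from $V_T$ to $V_B$. We use the case $|V_B|=1$. The cycle is $0\to1\to\dots\to n-1\to0$, and all cross-edges enter node 0, the *hub*. The neighbours of the hub are called *taps*.

In a *tapped game*, this graph is unweighted and every node has the colours $\{a,b,c\}$. Only the hub may have bonuses, and each is smaller than the number $W$ of taps.

The bonuses can be removed. Insert just before the hub one node with a single available colour for each unit of bonus, and give each such node an edge to the hub. The result is an unweighted partition-cycle without bonuses that has the same random improvement path.

**Proposition 5.** *A tapped game has exactly three Nash equilibria, the monochromatic colourings, and they are strong. From every colouring there is an improvement path shorter than $n$, and random search takes $2^{O(n)}$ expected steps.*

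*Proof.* All nodes other than the hub are followers, so every equilibrium is monochromatic. In a monochromatic colouring, the followers have their maximum payoff and the hub gets at least $W$, which exceeds every bonus. So these colourings are strong equilibria. Updating $1,\dots,n-1$ in order reaches one of them.

In $2n^2$ steps, the hub is never selected with probability at least $4^{-2n}$. Conditioned on this, Markov's inequality shows that $1,\dots,n-1$ is a subsequence of the selected players with probability at least $1/2$. Repeating such blocks of steps gives the last bound. ∎

We describe tapped games by positive integer *delays* $d_1,\dots,d_W$, with repetitions allowed. For $L\ge2W/\varepsilon$, the $i$-th tap is node $d_iL+i$, and the cycle ends at the last tap. Write $h$ for the colour of the hub. In a punctual run, (P1) gives the following.

- **(T)** At time $t$, a tap with delay $d$ shows $h(t')$ for some $t'$ within $\varepsilon$ of $t-d$. We say that the tap *looks at* $t'$.

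The upper bound of Proposition 5 is attained.

**Theorem 6.** *There is an exponentially slow family of tapped games with 25 cross-edges and no bonuses.*

*Proof sketch.* The hub repeats the colours $a,b,c,a,c,b$. The taps are placed so that every change of colour takes its timing from a recent change to $a$. Timing errors then shift the whole pattern but do not accumulate within it. The full proof is in Appendix A. ∎

We now make the hub compute. Let $\Sigma$ be a finite alphabet containing two *halting symbols* $\top$ and $\bot$, and let $F:\Sigma^3\to\Sigma$. Given $N\ge2$ and initial symbols $x_{-N-1},\dots,x_{-1}$, define

$$x_k=F(x_{k-N-1},\,x_{k-N},\,x_{k-N+1})\qquad(k\ge0).\tag{1}$$

**Theorem 7.** *For every $F$ there are constants $W$ and $\kappa>0$ with the following property. Given $N$, the initial symbols and $L\ge N/\kappa$, one can construct in time polynomial in $L$ an initial colouring of a tapped game with $W$ taps and $n=\Theta(NL)$ nodes. For every $K\ge N$, the following hold except with probability $O(Kn^5e^{-\kappa L/N^3})$.*

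1. *If the first halting symbol among $x_0,\dots,x_K$ is $\top$, random search reaches the all-$b$ equilibrium within $O(Kn^2)$ steps.*
2. *If it is $\bot$, random search reaches the all-$a$ equilibrium within $O(Kn^2)$ steps.*
3. *If there is no halting symbol among them, the random improvement path has at least $K$ moves.*

*The implied constants depend only on $F$.*

*Proof.* The hub will play $a$ most of the time and emit brief pulses of $b$ and $c$. Time is divided into frames, and frame $k$ computes $x_k$. Each frame contains widely separated slots, and in each slot the hub acts as one gate of a circuit.

**The hub's choice.** Put $R=200$. Give the hub bonus $W-2R$ for each of $b$ and $c$; the construction will have $W>2R$. If $B$ taps show $b$ and $C$ taps show $c$, then

$$
\begin{aligned}
b\text{ beats }a&\iff 2B+C>2R,\\
c\text{ beats }a&\iff B+2C>2R,\\
b\text{ beats }c&\iff B>C.
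\end{aligned}\tag{2}
$$

Call a tap *active* if it shows $b$ or $c$. If at most $R$ taps are active, then $a$ is a best response. If fewer than $R$ are active, it is the only one.

**Frames and slots.** The slots are numbered $0,\dots,s-1$. They are listed below, and their number $s>R$ depends only on $F$. Set

$$\Lambda=62s,\qquad U=4\Lambda+1000,\qquad p_v=(5^v-1)U,\qquad P=5^sU,$$

$$\varepsilon=\frac1{30s(N+3)},\qquad\eta=2s\varepsilon,\qquad\rho=3s\varepsilon .$$

Frame $k$ will have an *origin* $\sigma_k$, determined by the run, with

$$|\sigma_k-\sigma_{k-1}-P|\le\rho.\tag{3}$$

Over $N+3$ frames these errors total at most $0.1$. The *local time* of slot $v$ in frame $k$ is $r=t-\sigma_k-p_v$, and the slot's *window* is $-30\le r\le30$. We describe the hub's colour within a window as follows, for $z\in\{b,c\}$.

- The slot is *silent* if the colour is always $a$.
- It carries a *short $z$-pulse* if the colour is $z$ on $[\eta,4-\eta]$ and $a$ outside $[-\eta,4+\eta]$.
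- It carries a *long $z$-pulse* if the colour is $z$ on $[-15,19]$ and $a$ outside $[-21,25]$.

At the edges of a pulse, any colours are allowed.

A *connection* from slot $u$ to slot $v\ne u$, with *lag* $f$ and *shift* $\delta$, is a tap with delay $fP+p_v-p_u+\delta$. Consider local time $r$ of slot $v$ in frame $k$. By (T) and (3), the connection then looks at local time $r-\delta$ of slot $u$ in frame $k-f$, with an error of at most $\varepsilon+f\rho$.

**The circuit.** The slots are, in order, a timer, some gates and some stretchers. The stretchers are $R$ *$b$-carriers*, $R$ *$c$-carriers*, one *data slot* for each bit of a binary encoding of $\Sigma$, and finally the *alarm*. The carriers of one frame will bring the hub close to a chosen threshold in (2) during the gates of the next frame.

*Timer.* Slot 0 has one connection from each $b$-carrier, with lag 1 and shift $-12$. It also has one connection, with lag 1 and shift 0, from a gate called the *trigger*.

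*Gates.* A gate has one connection, with lag 1 and shift 0, from each of a given number of carriers. It also has a given number of parallel connections from each input. There are five types.

| Gate | $b$-carriers | $c$-carriers | Connections per input | Unique best response |
|---|---|---|---|---|
| AND (two inputs) | $R-3$ | 0 | 2 | $b$ if both show $b$; $a$ if either shows $a$ |
| SELECT | $R-1$ | $R$ | 2 | $a\mapsto c$, $b\mapsto b$ |
| EXTRACT | 0 | $R-2$ | 3 | $b\mapsto a$, $c\mapsto c$ |
| TO-$b$ | $R-1$ | 0 | 3 | $a\mapsto a$, $c\mapsto b$ |
| TO-$c$ | 0 | $R-1$ | 3 | $a\mapsto a$, $b\mapsto c$ |

The last column follows from (2) when the carriers show their colours and no tap outside the gate is active. For AND, TO-$b$ and TO-$c$, the response $a$ holds whatever the carriers show, because at most $R-1$ taps are then active.

Read $b$ as true and $a$ as false. The sequence SELECT, EXTRACT, TO-$b$ computes negation, so these gates can compute every Boolean function.

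An input of a gate is one of the following:

- an earlier gate, with lag 0 and shift 0;
- a data slot, with lag $N-1$, $N$ or $N+1$ and shift 0;
- the timer, with lag 0 and shift $\delta\in\{0,4,9\}$, which we denote by $T_\delta$.

By (1), the bits of $x_k$ and the predicates $[x_k\ne\bot]$ and $[x_k=\top]$ are Boolean functions of the data inputs. For each such function $\varphi$, include $R$ copies of a circuit for

$$T_0\wedge\neg T_4\wedge\neg T_9\wedge\varphi,\tag{4}$$

with the four factors combined by AND gates. The trigger is one of the $R$ outputs for $[x_k\ne\bot]$. Each of these $R$ outputs also feeds its own TO-$c$ gate.

*Stretchers.* A stretcher is fed by $R$ gates. From each of them it has one connection with lag 0 for every integer shift in $[-20,20]$.

- The $b$-carriers are fed by the outputs for $[x_k\ne\bot]$.
- The $c$-carriers are fed by the TO-$c$ gates.
- Each data slot is fed by the outputs for its bit.
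- The alarm is fed by the outputs for $[x_k=\top]$. Its shifts range instead over $[-20,\Lambda+80]$.

Finally, add the *comb*, which consists of $\Lambda$ taps with delays $70,71,\dots,69+\Lambda$. The total number $W$ of taps depends only on $F$, and all delays lie in $[70,(N+2)P]$.

**Interference.** All taps influence the hub at all times, so we must bound their effect outside their own slots.

Measure time from the most recent origin, and write the present time as $iU+r$ with $i$ an integer and $|r|\le U/2$. By (3), the origins of all frames that taps can still look at are within $0.1$ of multiples of $P$.

Suppose a connection from $u$ to $v$ looks into a window of slot $u'$. Its shift satisfies $|r|+|\delta|+31<U$, so $iU\equiv p_{u'}+p_v-p_u\pmod P$. Equivalently,

$$i+1\equiv5^{u'}+5^v-5^u\pmod{5^s}.$$

The coefficients of the powers of 5 on the right lie in $\{-1,0,1,2\}$. These numbers are distinct modulo 5, so $i$ determines the coefficients.

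Recall that $u\ne v$. If $u'=u$, then $iU\equiv p_v\pmod P$. If $u'\ne u$, then one coefficient is $-1$, so $iU$ is not the position of a slot. In that case $i$ determines $u$ and the unordered pair $\{u',v\}$, which leaves at most two possibilities for $(u,v)$.

For a fixed pair $(u,v)$, at most 61 connections look into windows at any one time. This is because a stretcher uses each integer shift once, and any other slot has at most four connections from $u$.

The comb delays are below $U/4$, so a comb tap can look only into the window of the present slot. At most 61 comb taps do so at once, and only when $r\ge39$. We obtain two facts.

- **(I1)** If $iU$ is not the position of a slot modulo $P$, at most 122 taps look into windows.
- **(I2)** If it is the position of slot $v$, a tap that looks into a window is either a connection into $v$ looking at its intended slot, or one of at most 61 comb taps. The latter requires $r\ge39$.

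**The invariant.** Call frame $k$ *regular* if (3) holds, the hub plays $a$ outside the windows, and the data slots encode $x_k$. A long $b$-pulse encodes true, and silence encodes false. Call the frame *live* if, in addition, all carriers carry long pulses of their colours and the trigger carries a short $b$-pulse.

Choose a history with $\sigma_j=U/2+jP$ for $j<0$, in which frames $-N-1,\dots,-1$ are regular and frame $-1$ is live. Use the colour $a$ wherever nothing else is required.

Consider a punctual run in which frame $k-1$ is live and the earlier frames are regular. We follow frame $k$ in order of time, which is legitimate because all taps look strictly into the past. By (I1), the hub stays at $a$ away from the slots, since $122<R$. By (I2), a window is affected only by the connections into its slot. For every slot but the alarm, these connections are inactive for $r\ge39$, and the comb alone cannot move the hub from $a$.

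*The timer.* Put $r=t-\sigma_{k-1}-P$. While $r<-\eta-\varepsilon$, at most $R$ taps are active, so the hub stays at $a$.

On $[-\eta-\varepsilon,\,7-\varepsilon]$, all $R$ carrier connections show $b$ and at most one other tap is active. By (2), $b$ is then a best response, and $c$ is worse than both $a$ and $b$. On $[\eta+\varepsilon,3]$, the trigger also shows $b$, so $b$ is the unique best response.

The hub moves only to improve strictly. It therefore switches to $b$ exactly once and keeps that colour until $r=7-\varepsilon$. Define $\sigma_k$ to be the time of this switch. Then (3) holds, since $\eta+2\varepsilon\le\rho$. No connection is active after $r=13+\varepsilon$. In the new local time,

$$\text{the timer is $a$ for $r<0$,}\quad\text{$b$ on $[0,6]$,}\quad\text{$a$ for $r\ge14$.}\tag{5}$$

The first boundary in (5) is exact. This is what prevents timing errors from accumulating within a pulse.

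*The gates.* Outside $[-22,26]$, no carrier connection is active, so a gate plays $a$ outside its window. On $[-14,18]$, every carrier connection shows its carrier's colour and every data connection shows the correct bit. The table of gates applies there.

By (T) and (P2), each gate blurs the timing of signals from the present frame by at most $2\varepsilon$. The whole circuit blurs it by less than $\eta$. Hence, as seen at the output of (4):

- $\varphi$ has its correct value on $[-12,17]$;
- the other three factors are all true on $[\eta,4-\eta]$;
- $T_0$ is false outside $[-\eta,14+\eta]$;
- at each time in $[4+\eta,15-\eta]$, one of $\neg T_4$ and $\neg T_9$ is false.

One false input makes an AND gate false, whatever its other connections show. So the output is a short $b$-pulse if $\varphi$ holds, and is silent otherwise. The TO-$c$ gates correspondingly carry short $c$-pulses or are silent.

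*The stretchers.* A stretcher with silent inputs is silent. Suppose instead that the inputs of a stretcher other than the alarm are short $z$-pulses, and let $r\in[-16,20]$.

At least three shifts $\delta$ put $r-\delta$ in $[1/4,15/4]$. At most two others put it within $1/4$ of 0 or 4. Since $\eta+\varepsilon<1/4$, at least $3R$ taps show $z$, and at most $2R$ further taps are active. By (2), $z$ is the unique best response. No connection is active outside $[-20.25,24.25]$. Hence the slot carries a long $z$-pulse.

It follows that frame $k$ is live whenever $x_k$ is not a halting symbol.

**Halting.** Suppose $x_k=\bot$. Then frame $k$ is regular, but its carriers, trigger and alarm are silent. At each later slot position, the only connections that can be active are at most four from data slots. At all other positions, (I1) applies. So the hub stays at $a$. By (P1), all nodes have colour $a$ after a further time $(N+3)P$.

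Suppose $x_k=\top$. For local times $r\in[-16,\Lambda+80]$ of the alarm, at least $3R$ taps show $b$ and at most $2R+61$ show $c$. So the hub plays $b$ on $[-15,\Lambda+80]$.

From $r=\Lambda+60$ onwards, and for as long as the hub keeps $b$, the whole comb shows $b$. Thus $B\ge\Lambda$. The colour $c$ has occurred only inside windows, so (I1), (I2) and the bound of 61 connections per pair of slots give $C\le61s<\Lambda$. As also $\Lambda>R$, the colour $b$ remains the unique best response. After a further time $(N+3)P$, all nodes have colour $b$.

**Probability.** All three conclusions hold if the run is $\varepsilon$-punctual until time $\tau=(K+N+6)(P+1)=O(K)$. This is $O(Kn^2)$ steps. Since $n=\Theta(NL)$ and $\varepsilon=\Theta(1/N)$, Lemma 1 gives the stated error bound for a sufficiently small $\kappa$. ∎

**Theorem 8.** *There is a constant $D$ such that the following hold for tapped games with at most $D$ cross-edges and a given initial colouring.*

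1. *Under the promise that random search ends in one particular equilibrium with probability at least $2/3$, deciding whether this is the all-$b$ equilibrium is PSPACE-complete. Hardness holds even if the promised probability is $1-2^{-\Omega(n^{1/3})}$.*
2. *For every fixed $0<\delta<1/2$, it is PSPACE-hard to distinguish the following cases. In one, the random improvement path has length at most $2^{n^\delta}$ with probability at least $2/3$. In the other, it has length at least $2^{n^{1-\delta}}$ with probability at least $2/3$.*

*Proof.* Fix a deterministic one-tape machine that decides a PSPACE-complete language in linear space. Such a machine exists by padding. Write its configurations as words of length $N$ that begin and end with a marker, which is never visited or changed.

Each symbol of a configuration is determined by three adjacent symbols of the previous one. So the concatenation of successive configurations satisfies (1) for a fixed $F$, with a marker as $x_{-N-1}$. Use $\top$ for the scanned cell in an accepting state, and $\bot$ in a rejecting state. A halting symbol appears within $K=2^{O(N)}$ terms.

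Apply Theorem 7 with $L=N^5$, padding the tape if $N$ is small. Then $n=\Theta(N^6)$, and the error probability is $2^{-\Omega(N^2)}$. This proves hardness in part 1.

For membership, note that from any colouring an equilibrium is reached within $n$ steps with probability at least $n^{-n}$. After $2^{3n^2}$ steps, the search has therefore ended with probability above $0.99$. Entries of the corresponding power of the $3^n\times3^n$ transition matrix can be approximated by recursive squaring. The recursion has polynomial depth and needs polynomially many bits of precision, so it runs in polynomial space.

For part 2, let the machine idle forever instead of rejecting, and take $L=N^q$ with $(q+1)\delta>4$. Then $n=\Theta(N^{q+1})$. On accepted inputs, the path has length $2^{O(N)}\le2^{n^\delta}$ with high probability. On the other inputs, apply Theorem 7(3) with $K=\lceil2^{n^{1-\delta}}\rceil$. Its error probability tends to zero because $n^{1-\delta}=o(N^{q-3})$. ∎

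Removing the hub's bonuses as described above transfers both hardness results to unweighted three-colour partition-cycles without bonuses and with constantly many cross-edges. The prediction then concerns the common final colour of the original players.

## 7 Conclusions

On closed chains of cycles and on partition-cycles, the efficiency of local search depends on the scheduler. A uniformly random order can need exponentially many moves where linearly many suffice. On partition-cycles, the equilibrium it selects can encode the result of any polynomial-space computation.

We have not settled open chains of cycles without bonuses, the remaining family of graphs studied in [11]. Theorem 3 covers their subdivisions only when bonuses are allowed. The constant $D$ in Theorem 8 is large, and we have not tried to reduce it. We also do not know whether that theorem holds with neither bonuses nor restricted colour sets, as Theorem 6 does.

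## Appendix A – Partition-cycles with 25 cross-edges

**Theorem 6 (restated).** *There is an exponentially slow family of tapped games with 25 cross-edges and no bonuses.*

*Proof.* Take $\varepsilon=1/200$. Use eight *light* taps with delays

$$20,\ 20,\ 24,\ 24,\ 24,\ 36,\ 46,\ 46,$$

and eighteen *heavy* taps, nine with delay 71 and nine with delay 73. One of these 26 taps is the hub's predecessor on the cycle, so there are 25 cross-edges.

The *ideal signal* consists of blocks of length 36. In a block, it has colour $a$ at local times $[0,8)$, colour $x$ on $[8,24)$ and colour $z$ on $[24,36)$. The pair $(x,z)$ alternates between $(b,c)$ and $(c,b)$, so the signal has period 72. Use it as the history, with time 0 at local time 4 of a block.

We claim that, in a punctual run, the hub starts blocks at times $\sigma_q$ with $|\sigma_{q+1}-\sigma_q-36|\le2\varepsilon$. In each block it follows the ideal signal, keeping $z$ until $\sigma_{q+1}$, with two exceptions:

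- within $6\varepsilon$ of local time 8, it may have either $a$ or $x$;
- within $2\varepsilon$ of local time 24, it may have either $x$ or $z$.

Assume the claim up to the present local time $r$. Taps look back at most three blocks. So a tap with delay $d$ shows a colour that the ideal signal takes within $13\varepsilon<0.1$ of $r-d$.

If $r$ is more than $1.1$ from every boundary of the ideal signal, all heavy taps show the ideal colour. That colour is then the unique best response.

Within $1.5$ of a boundary, each heavy tap shows the old or the new colour. Those with delay 73 show the old colour until $0.9$ after the boundary. Those with delay 71 show the new colour from $0.9$ before it. The light taps show the following colours, where the bold entry is the *decisive* change.

| Boundary | Old, new | Delay 20 (two taps) | Delay 24 (three taps) | Delay 36 (one tap) | Delay 46 (two taps) |
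|---|---|---|---|---|---|
| 8 | $a,x$ | **$z$, then $x$** | $z$ | $a$ or $z$ | $z$ |
| 24 | $x,z$ | $a$ | **$x$, then $a$** | $z$ or $x$ | $z$ |
| 36 | $z,a$ | $x$ | $x$ | **$x$, then $a$** | $x$ |

In every row, the light taps give the new colour a lead of at most 0 over the old one before the decisive change. They give it a lead of at least 1 afterwards. The heavy taps contribute at most 0 to this lead before the change, and at least 0 after it.

The third colour has at most eight supporters. The old colour has at least nine until the change is complete, and the new colour has at least nine from the time the change begins. So the hub keeps the old colour before the decisive change and uses only the old and new colours during it. It has the new colour within time $\varepsilon$ afterwards. At boundary 36, the lead is 0 or 1 during the change, so the hub switches exactly once. This switch defines $\sigma_{q+1}$.

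At boundaries 24 and 36, the decisive taps read the switch at $\sigma_q$. The total timing error is therefore at most $2\varepsilon$. At boundary 8, they read boundary 24 of the previous block, whose position relative to $\sigma_q$ is known within $4\varepsilon$. The error there is at most $6\varepsilon$. This proves the claim.

The hub thus moves at least once in every 37 time units while the run is punctual. Since $n=73L+O(1)$, Lemma 1 completes the proof. ∎
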